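# The Dimension-Free Limit of Loss-Weighted Active Learning: Exponent 3/7 for the Hinge Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the generalization bound for loss-weighted importance weighted active learning can be freed from the dimension. For linear predictors in a Euclidean ball, with bounded inputs and hinge loss, a slack of order $t^{-3/7}$ is valid in every dimension. For a suitable constant radius, no slack of smaller order is valid. With the critical slack, the algorithm needs $\Theta(\epsilon^{-7/3})$ labels in the worst case, whereas passive learning needs $O(\epsilon^{-2})$. For logistic and squared loss, the slack $t^{-1/2}$ is valid up to a logarithmic factor.

## 1 Introduction

An active learner is attractive only if it does little harm on the problems where it cannot help. Beygelzimer, Dasgupta and Langford [2] proved a guarantee of this kind for their algorithm IWAL(loss-weighting). The algorithm keeps the hypotheses whose importance-weighted loss is within a *slack* $\Delta_t$ of the best. It requests each label with probability equal to the range of their losses. For a finite class $H$ and $\Delta_t\approx\sqrt{\ln|H|/t}$, the excess loss after $t$ examples is at most $2\Delta_{t-1}$, which is comparable to passive learning.

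Their main tractable case is linear prediction with bounded norm and convex loss. In $\mathbb R^d$ the slack becomes roughly $\sqrt{d/t}$, although passive learning attains $O(1/\sqrt t)$ in every dimension [1]. Their experiments therefore also try the optimistic slack $1/\sqrt t$, with good results for logistic loss. We ask whether this can be justified.

**Obstacles to a Dimension-Free Slack.** There are two difficulties.

1. The analysis in [2], and the refinements of it that we know, count hypotheses. They do not exploit the norm bound to remove the dimension.
2. A smaller slack shrinks the version space. This lowers the query probabilities, which increases the noise that the slack must absorb. A direct norm-based treatment of this feedback supports only the slack $t^{-1/3}$.

**Results.** Inputs and predictors have bounded norm throughout. We call a slack *valid* if it gives the guarantee of [2] for every dimension and distribution. Label counts below are for constant confidence.

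1. On a Euclidean ball, a slack of order $t^{-3/7}$ is valid for hinge loss, and for every convex Lipschitz loss satisfying a mild nondegeneracy condition. For logistic and squared loss, $\sqrt{\ln t/t}$ suffices (section 4).
2. For hinge loss on the ball of radius 6, no slack $o(t^{-3/7})$ is valid. With slack $At^{-\beta}$, $0<\beta\le1/2$, the algorithm needs $\Omega(\epsilon^{-6/(3-\beta)})$ labels to guarantee excess loss $\epsilon$. This is tight up to constants when $\beta\le3/7$ and $A$ is a large constant. The optimistic slack needs $\Omega(\epsilon^{-12/5})$ labels (section 5).
3. If the ball may be replaced by any compact convex subset, the critical exponent for hinge loss is exactly $1/3$ (section 6).

So on support vector machines, each of these slack schedules makes loss-weighting polynomially worse than passive learning in the worst case. The matching upper bound rests on a geometric theorem about the near-minimizers of a convex risk (section 3).

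The lower bounds concern loss-weighting, not all active learners. We study the algorithm as analyzed in [2], rather than the relaxation used in its experiments. For hinge loss and $\beta>3/7$ we prove only a lower bound.

### 1.1 Additional Prior Work

Cortes et al. [5, 6] and Citovsky et al. [4] refine sampling by loss ranges, with bounds that retain $\ln|H|$. For 0–1 loss, Beygelzimer et al. [3] dispense with the version space. Katz-Samuels et al. [8] observe that implementations replace $\ln|H|$ by a tuned constant, and give an empirical-process alternative for pool-based classification. Hanneke [7] shows that, for 0–1 loss, an optimal active learner always improves on the leading term of passive sample complexity. We know of no earlier sharp dimension-free rate for loss-weighting.

We borrow several tools. Type constants and the use of first-level Fourier coefficients come from Banach space theory [9, 11]. The thinning in Lemma 3 is the rejection sampling behind Costing [13], used here only in the analysis. The lower bound ends with Assouad's hidden-bit argument [12], as does the one in [2].

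## 2 Preliminaries

Examples $(x_t,y_t)$ are drawn independently from a distribution $D$, with $x_t\in\mathbb R^d$, $\|x_t\|\le1$ and $y_t\in\{-1,+1\}$. Until section 6, the class is $H=\{u\in\mathbb R^d:\|u\|\le B\}$. The risk is $L(u)=\mathbb E\,\phi(y\langle u,x\rangle)$. Its minimum over $H$ is $L^*$, attained at $u^*$.

**Definition 1.** A loss $\phi:[-B,B]\to[0,1]$ is *admissible* if it is convex and 1-Lipschitz and, for some $\kappa>0$,
$$\max_{y=\pm1}|\phi(yz)-\phi(yz')|\ge\kappa|z-z'|\quad\text{for all }z,z'.$$
It is *curved* if in addition $2\lambda\le\phi''\le2\Lambda$ for constants $0<\lambda\le\Lambda$.

After scaling, the hinge, logistic and squared losses are admissible, because $\phi(-z)-\phi(z)$ has slope bounded away from zero. The last two are curved. Constants $C,c>0$ depend only on $B$ and $\phi$, and may change from line to line.

---

**Algorithm 1** IWAL(loss-weighting) [2], with slacks $\Delta_1,\Delta_2,\ldots\ge0$

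Set $H_1=H$. For $t=1,2,\ldots$:

1. Define $p_t(x)=\max_{u,u'\in H_t,\;y}\ \phi(y\langle u,x\rangle)-\phi(y\langle u',x\rangle)$.
2. Receive $x_t$ and draw $U_t$ uniformly from $[0,1]$. Let $Q_t=\mathbf 1[U_t<p_t(x_t)]$, and request $y_t$ if $Q_t=1$.
3. Let $h_t$ minimize $L_t(u)=\frac1t\sum_{i\le t}\frac{Q_i}{p_i(x_i)}\phi(y_i\langle u,x_i\rangle)$ over $H_t$, where $0/0=0$.
4. Set $H_{t+1}=\{u\in H_t:L_t(u)\le L_t(h_t)+\Delta_t\}$.

---

The sets $H_t$ are nested, compact and convex. In particular, $p_t(x)$ is nonincreasing in $t$.

**Definition 2.** A slack sequence is *valid* at level $\delta$ if, for every $d$ and $D$, with probability at least $1-\delta$ we have $L(h_t)-L^*\le2\Delta_{t-1}$ for all $t\ge2$.

For $s>0$, define the near-optimal set and its width along $x$:
$$G(s)=\{u\in H:L(u)\le L^*+s\},\qquad w_s(x)=\max_{u,u'\in G(s)}\langle u-u',x\rangle .$$
For $\theta\ge1$, convexity gives $G(\theta s)-u^*\subseteq\theta(G(s)-u^*)$. Hence
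$$w_{\theta s}\le\theta w_s.\tag{1}$$

We write $\sigma_1,\sigma_2,\ldots$ for independent uniform signs. Besides symmetrization, we use two standard inequalities.

- *Bounded differences* [10]. Suppose $\Phi$ is a function of independent variables, and changing the $i$th variable changes $\Phi$ by at most $c_i$. Then $\mathbb Ee^{\theta(\Phi-\mathbb E\Phi)}\le e^{\theta^2\sum c_i^2/8}$, and so $\mathbb P[\Phi-\mathbb E\Phi\ge a]\le e^{-2a^2/\sum c_i^2}$ for $a\ge0$.
- *Contraction* [9]. If each $g_i$ is 1-Lipschitz with $g_i(0)=0$, then $\mathbb E\sup_{a\in S}|\sum\sigma_ig_i(a_i)|\le2\,\mathbb E\sup_{a\in S}|\sum\sigma_ia_i|$ for every bounded $S\subset\mathbb R^n$.

## 3 The Geometry of Near-Optimal Predictors

Importance weighting rescales each queried point so that the version space has roughly unit width along it. We need to know how well the version space can fit noise on such points. Given $\xi_1,\ldots,\xi_n\in\mathbb R^d$ and a compact set $F$, write
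$$R(F)=\mathbb E_\sigma\max_{u\in F}\sum_{i=1}^n\sigma_i\langle u,\xi_i\rangle .$$

**Theorem 3.1.** *Let $\phi$ be admissible and $H$ the ball. For all $d$, $D$, $s>0$ and $\xi_1,\ldots,\xi_n$,*
$$R(G(s))\le\Gamma(s)\Big(\sum_iw_s(\xi_i)^2\Big)^{1/2},\qquad\text{where }\Gamma(s)=C(1+s^{-1/3}).$$
*If $\phi$ is curved, this holds with $\Gamma(s)=C$.*

In other words, the seminorm $w_s$ has type-2 constant $O(1+s^{-1/3})$ in every dimension. Fix $s$ and the $\xi_i$, and put $G=G(s)$ and $W=(\sum_iw_s(\xi_i)^2)^{1/2}$.

The proof uses two lemmas. The first lets us freeze $k$ directions at a cost of order $\sqrt k\,W$.

**Lemma 1.** *For every linear map $\Pi$ of rank at most $k$, there is a nonempty slice $F=\{u\in G:\Pi u=a\}$ with $R(G)\le\frac53R(F)+6\sqrt k\,W$.*

*Proof.* For compact $S\subseteq G$, let $m_S(\sigma)=\max_{u\in S}\sum_i\sigma_i\langle u-u^*,\xi_i\rangle$, so that $\mathbb E\,m_S=R(S)$. Let $u_\sigma$ attain $m_G(\sigma)$.

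For each $\sigma$, the set $\frac45\Pi u_\sigma+\frac15\Pi G$ lies in $\Pi G$. It occupies at least a $5^{-k}$ fraction of the volume of $\Pi G$, measured in the affine hull. By averaging, some point $a\in\Pi G$ belongs to this set for at least a $5^{-k}$ fraction of the sign vectors. Let $F$ be the slice at $a$.

For each such $\sigma$ there is $u'\in G$ with $\frac45u_\sigma+\frac15u'\in F$. Therefore
$$\Phi(\sigma):=m_F(\sigma)-\tfrac45m_G(\sigma)+\tfrac15m_G(-\sigma)\ge0$$
with probability at least $5^{-k}$. Changing $\sigma_i$ changes $\Phi$ by at most $4w_s(\xi_i)$. Bounded differences then gives $\mathbb E\Phi\ge-\sqrt{8k\ln5}\,W$. Since $\mathbb E\Phi=R(F)-\frac35R(G)$, the lemma follows. ∎

The second lemma shows that a convex function which is small on average over a centered variable is also small on a symmetric interval. It also bounds the first-level Fourier coefficients in terms of that interval's length.

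**Lemma 2.** *Let $f(\sigma)$ have mean zero and $\|f\|_1=\mathbb E|f|>0$. Let $\psi$ be convex on an interval containing the range of $f$, with $0\le\psi(b)\le2|b|$. Then*
$$\psi(b)\le\mathbb E\psi(f)+\frac{4b^2}{\|f\|_1}\ \text{ for all }b,\qquad\text{and}\qquad\sum_i(\mathbb E\sigma_if)^2\le\sqrt3\,\|f\|_1\|f\|_2 .$$

*Proof.* The positive and negative parts of $f$ both have mean $\nu=\|f\|_1/2$. For $|b|\le\nu$, convexity and Jensen's inequality give
$$\psi(b)\le\psi(\nu)+\psi(-\nu)\le\mathbb E\psi(f_+)+\mathbb E\psi(-f_-)=\mathbb E\psi(f).$$
For $|b|>\nu$ we have $\psi(b)\le2|b|\le2b^2/\nu$.

For the second claim, call the sum $S^2$, and assume $S>0$. The function $g=S^{-1}\sum_i(\mathbb E\sigma_if)\sigma_i$ has $\mathbb Eg^4\le3$. Two applications of Hölder's inequality give
$$S=\mathbb Efg\le\|f\|_{4/3}\|g\|_4\le3^{1/4}(\|f\|_1\|f\|_2)^{1/2}.\qquad∎$$

*Proof of Theorem 3.1.* If $\phi$ is curved, let $F=G$. Otherwise let $k=\lceil s^{-2/3}\rceil$, let $\Pi$ project onto the top $\min(k,d)$ eigenvectors of $\mathbb E\,xx^\top$, and take $F$ from Lemma 1. Since $\sqrt k\le1+s^{-1/3}$, it suffices to bound $R(F)$.

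Let $u_\sigma$ be a maximizer in the definition of $R(F)$, and let $\bar u=\mathbb E u_\sigma\in F$. Let $M$ be the $d\times n$ matrix whose $i$th column is $\mathbb E\,\sigma_i(u_\sigma-\bar u)$. Then
$$R(F)=\sum_i\langle Me_i,\xi_i\rangle.$$
After a small correction to these columns, we show that one can move far from $\bar u$ along each of them while staying nearly optimal. The widths then force the inner products to be small.

*(i) Expanding the risk.* For an example $(x,y)$, put $z=y\langle\bar u,x\rangle$ and choose a subgradient $\phi'(z)\in[-1,1]$, taking the derivative in the curved case. Define
$$\psi_{x,y}(b)=\phi(z+b)-\phi(z)-\phi'(z)b,\qquad f_{x,y}(\sigma)=y\langle u_\sigma-\bar u,x\rangle .$$
With $\nabla=\mathbb E\,\phi'(z)yx$, whenever $\bar u+v\in H$ we have
$$L(\bar u+v)=L(\bar u)+\langle\nabla,v\rangle+\mathbb E_{x,y}\psi_{x,y}(y\langle v,x\rangle).\tag{2}$$
Taking $v=u_\sigma-\bar u$ and averaging gives
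$$L(\bar u)+\mathbb E_{x,y}\mathbb E_\sigma\psi_{x,y}(f_{x,y})\le L^*+s.\tag{3}$$

*(ii) Removing two directions.* Let $P$ be the orthogonal projection of $\mathbb R^n$ onto the span of $M^\top\bar u$ and $M^\top\nabla$. Set $v_i=M(I-P)e_i$, so that $\langle\bar u,v_i\rangle=\langle\nabla,v_i\rangle=0$. The removed part contributes
$$\sum_i\langle MPe_i,\xi_i\rangle=\mathbb E\sum_i(P\sigma)_i\langle u_\sigma-\bar u,\xi_i\rangle\le W\,\mathbb E\|P\sigma\|\le\sqrt2\,W.\tag{4}$$
For every example,
$$\sum_i\langle v_i,x\rangle^2\le\|M^\top x\|^2=\sum_i(\mathbb E\sigma_if_{x,y})^2.\tag{5}$$
With $V=\sum_i\|v_i\|^2$, Bessel's inequality gives
$$\|\bar u\|^2+V\le\mathbb E\|u_\sigma\|^2\le B^2.\tag{6}$$

*(iii) The cost of moving.* We find numbers $a_i\ge0$ such that
$$L(\bar u+\theta v_i)\le L^*+s+\theta^2a_i\quad\text{whenever }\bar u+\theta v_i\in H.\tag{7}$$

In the curved case, take $a_i=\Lambda\,\mathbb E\langle v_i,x\rangle^2$. Then (7) follows from (2). By (5), Bessel's inequality and (3),
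$$\sum_ia_i\le\Lambda\,\mathbb E f_{x,y}^2\le(\Lambda/\lambda)s.$$

In the general case, take $a_i=4\,\mathbb E_{x,y}\big[\langle v_i,x\rangle^2/\|f_{x,y}\|_1\big]$. By (5), the numerator vanishes when the denominator does. Now (7) follows from (2), (3) and the first part of Lemma 2. The second part and (5) give
$$\sum_ia_i\le4\sqrt3\,\mathbb E_{x,y}\|f_{x,y}\|_2\le7\big(\mathbb E_\sigma\mathbb E_x\langle u_\sigma-\bar u,x\rangle^2\big)^{1/2}\le\frac{7B}{\sqrt k}\le7Bs^{1/3}.$$
The third inequality holds because $u_\sigma-\bar u\in\ker\Pi$. The matrix $\mathbb E\,xx^\top$ has trace at most 1, so its eigenvalues on $\ker\Pi$ are at most $1/k$.

*(iv) Conclusion.* For $v_i\ne0$, define $\theta_i>0$ by $\theta_i^{-2}=\|v_i\|^2/V+a_i/s$. Since $v_i\perp\bar u$, (6) shows that $\bar u+\theta_iv_i\in H$. By (7), this point lies in $G(2s)$. Hence $\theta_i\langle v_i,\xi_i\rangle\le w_{2s}(\xi_i)\le2w_s(\xi_i)$. By (4) and Cauchy–Schwarz,
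$$R(F)\le\sqrt2\,W+2W\Big(1+\sum_ia_i/s\Big)^{1/2}.$$
The bounds from (iii) complete the proof. ∎

## 4 A Dimension-Free Generalization Bound

**Theorem 4.1.** *Let $\phi$ be admissible, $H$ the ball, and $\delta\in(0,1)$. For every $d$ and $D$, each of the following holds with probability at least $1-\delta$, simultaneously for all $t$.*

*(a) If $\Delta_t=At^{-\beta}$ with $0\le\beta\le3/7$ and $A\ge C\sqrt{\ln(2/\delta)}$, then*
$$G(\Delta_t/2)\subseteq H_{t+1}\subseteq G(2\Delta_t)\tag{8}$$
*and*
$$L(h_t)-L^*\le C\,\frac{t^{\beta/6}+\sqrt{\ln(2t/\delta)}}{\sqrt t}.$$

*(b) If $\phi$ is curved and $\Delta_t=A\sqrt{\ln(3t/\delta)/t}$ with $A\ge C$, then (8) holds.*

Since $h_t\in H_{t+1}$, both slacks are valid. The proof needs a deviation bound for adaptively chosen probabilities. Write $g_u(x,y)=\phi(y\langle u,x\rangle)-\phi(y\langle u^*,x\rangle)$.

**Lemma 3.** *Fix $s,r>0$ and $t$, and let $q=\kappa w_s/8$. Suppose each $\tilde p_i\in[q(x_i),1]$ is determined by $x_i$ and the past, and let $\tilde Q_i=\mathbf 1[U_i<\tilde p_i]$. With probability at least $1-\delta$,*
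$$\sup_{u\in G(s)}\Big|\frac1t\sum_{i\le t}\frac{\tilde Q_i}{\tilde p_i}g_u(x_i,y_i)-\mathbb Eg_u\Big|\le C\Big(\frac1{\sqrt{rt}}+\min\Big\{\Gamma(s)\sqrt{\frac rt},\;r\Big\}+\sqrt{\frac{\ln(1/\delta)}t}\Big).$$

*Proof.* Let $S$ be $t$ times the left side. On $G(s)$ we have $|g_u|\le w_s$, so terms with $q(x_i)=0$ vanish.

Given the whole run, independently retain each query with probability $q(x_i)/\tilde p_i$. Let $Q_i'$ indicate a retained query. Given the past and $(x_i,y_i)$, the variable $Q'_i$ is Bernoulli with mean $q(x_i)$. The triples $(x_i,y_i,Q_i')$ are therefore i.i.d.

Define $S'$ like $S$, but with weights $Q_i'/q(x_i)$. Given the run, these weights have means $\tilde Q_i/\tilde p_i$ whenever $q(x_i)>0$. Jensen's inequality gives $\mathbb Ee^{\theta S}\le\mathbb Ee^{\theta S'}$ for $\theta\ge0$. Changing one triple changes $S'$ by at most $16/\kappa$. Thus, with probability at least $1-\delta$,
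$$S\le\mathbb ES'+C\sqrt{t\ln(1/\delta)}.$$

Put $\xi_i=Q'_ix_i/q(x_i)$. Symmetrization and contraction give
$$\mathbb ES'\le4\,\mathbb E\sup_{u\in G(s)}\Big|\sum_i\sigma_i\langle u-u^*,\xi_i\rangle\Big|\le8\,\mathbb ER(G(s)),$$
where the last step uses $u^*\in G(s)$. Split the sum defining $R$ into two parts.

- For the indices with $w_s(x_i)\ge r$, use the bound $B(\sum\|\xi_i\|^2)^{1/2}$. Each has $\mathbb E[\|\xi_i\|^2\mid x_i]\le8/(\kappa r)$, so they contribute at most $C\sqrt{t/r}$.
- For the other indices, $w_s(\xi_i)=8Q_i'/\kappa$, and the expected number with $Q_i'=1$ is at most $\kappa rt/8$. By Theorem 3.1 they contribute at most $C\,\Gamma(s)\sqrt{rt}$. By the trivial bound $\sum_i w_s(\xi_i)$, they also contribute at most $rt$. ∎

*Proof of Theorem 4.1.* In both cases the slack is nonincreasing, with $\Delta_1\ge1$ and $\Delta_{t-1}\le2\Delta_t$. For each $t$, apply Lemma 3 with
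$$s=4\Delta_t,\qquad r=1/\Gamma(s),\qquad\tilde p_i=\max\{p_i(x_i),q(x_i)\},$$
and failure probability $\delta/(t(t+1))$. With probability at least $1-\delta$, the deviation at every time $t$ is at most
$$\eta_t=C\sqrt{\frac{\Gamma(4\Delta_t)+\ln(2t/\delta)}t}.$$
In case (a), $\Gamma(4\Delta_t)\le Ct^{\beta/3}$, and $\beta/6-1/2\le-\beta$ precisely when $\beta\le3/7$. In both cases, the condition on $A$ therefore ensures $\eta_t\le\Delta_t/4$.

We prove (8) by induction. Suppose it holds at all times before $t$. Then $H_t\subseteq G(4\Delta_t)$, and $H_i\supseteq G(\Delta_t/2)$ for every $i\le t$. By admissibility and (1),
$$p_i\ge\kappa w_{\Delta_t/2}\ge\kappa w_{4\Delta_t}/8.$$
So $\tilde p_i=p_i(x_i)$ for all $i\le t$, and
$$|L_t(u)-L_t(u^*)-(L(u)-L^*)|\le\eta_t\quad\text{for all }u\in H_t.$$

If $u\in G(\Delta_t/2)$, then $L_t(u)-L_t(h_t)\le\Delta_t/2+2\eta_t\le\Delta_t$, so $u\in H_{t+1}$. If $u\in H_{t+1}$, then $L_t(u)\le L_t(u^*)+\Delta_t$, so $L(u)-L^*\le\Delta_t+\eta_t\le2\Delta_t$. This proves (8).

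Finally, $L_t(h_t)\le L_t(u^*)$ gives $L(h_t)-L^*\le\eta_t$. ∎

## 5 Label Complexity

We now show that the factor $t^{\beta/6}$ is necessary, and that the algorithm pays for it in labels. In this section $B=6$ and $\phi(z)=(1-z)_+/7$. Stopping rules and tie-breaking may depend on anything the learner has observed.

### 5.1 A lower bound for every slack sequence

**Theorem 5.1.** *There is an absolute constant $c>0$ with the following property. Take any slack sequence and any $T$ such that*
$$\bar\Delta:=T^{-1/2}+\frac1T\sum_{t\le T}\Delta_t\le c.$$
*For every stopping rule $\tau$ there is a distribution, in dimension at most $\bar\Delta^{-2/3}+2$, for which*
$$\mathbb P\Big[L(h_\tau)-L^*\le c\,\bar\Delta^{-1/6}T^{-1/2}\ \text{ and at most }T/100\text{ labels are requested}\Big]\le\frac23 .$$

**Corollary 1.** *For hinge loss on the ball of radius 6:*

*(a) At any level $\delta<1/3$, some slack of order $t^{-3/7}$ is valid, and no slack $o(t^{-3/7})$ is valid.*

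*(b) Fix $A>0$ and $0<\beta\le1/2$, and let $\Delta_t=At^{-\beta}$. Guaranteeing excess loss $\epsilon$ with probability $3/4$, for all $d$ and $D$, requires a budget of $\Omega(\epsilon^{-6/(3-\beta)})$ labels. If $\beta\le3/7$ and $A$ is a large enough constant, a budget of this order suffices.*

*Proof.* The positive statements follow from Theorem 4.1(a), since $t$ rounds use at most $t$ labels.

If $\Delta_t=o(t^{-3/7})$, then $\bar\Delta^{-1/6}T^{-1/2}=\omega(T^{-3/7})$. Taking $\tau=\lfloor T/100\rfloor$ in Theorem 5.1 contradicts validity.

In (b), $\bar\Delta=\Theta(T^{-\beta})$. The accuracy in Theorem 5.1 is therefore $\Theta(T^{-(3-\beta)/6})$. ∎

The construction hides one bit in each of $m\approx r^{-2}$ coordinates. The risk is nearly flat while these coordinates lie in $[-r,r]$, and grows linearly outside. Moving one coordinate a further distance $r$ costs about $r/m\approx r^3$. Once the slack is of order $r^3$, these coordinates are therefore queried at rate about $r$. The resulting $rT$ labels allow accuracy only $(rT)^{-1/2}$. Meanwhile, an uninformative point is queried at a constant rate.

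A small slack may discard the optimal predictor, so the proof cannot assume (8). It uses the convexity of $H_t$ instead.

### 5.2 The distribution

Rescale so that $\|x\|\le2$ and $\|u\|\le3$. This changes no prediction. The probability $p_t(x)$ lies between $1/14$ and $1/7$ times the width of $H_t$ along $x$.

Let $0<r\le1/10$, $m=\lfloor r^{-2}\rfloor$, $0<\gamma\le1/16$ and $b\in\{\pm1\}^m$. Use the basis $e_0,\ldots,e_{m+1}$, and write predictors as
$$u=(1+\alpha,\ v_1,\ldots,v_m,\ u_{m+1}).$$
The distribution $D_b$ consists of six groups. Mass is uniform within each group, and $j$ ranges over $1,\ldots,m$.

| Group | Mass | Points | Label |
|---|---|---|---|
| anchor | $4/9$ | $e_0$ | uniform |
| signals | $1/9$ | $e_j$ | mean $\gamma b_j$ |
| inner walls | $1/9$ | $(1+r)e_0\pm e_j$ | $+1$ |
| outer walls | $1/9$ | $(1+5r)e_0\pm e_j$ | $+1$ |
| ceiling | $1/9$ | $(1-3r)e_0$ | $+1$ |
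| decoy | $1/9$ | $e_{m+1}$ | $+1$ |

Call $u$ *good* if $L(u)-L^*\le\gamma r/(63\cdot400)$. Let $J(u)=\{j:|v_j|\le2r\}$ and $o_j=(|v_j|-r)_+$.

**Lemma 4.** *If $u$ is good, then $|\alpha|\le r/100$ and $\frac1m\sum_jo_j\le\gamma r/25$. At most $m/400$ indices lie outside $J(u)$, and at most $m/400$ indices have $b_jv_j\le0$.*

*Proof.* Compare $63L(u)$ with $63L(u^b)$, where $u^b=(1,rb,1)\in H$.

- The anchor and ceiling contribute $2(-\alpha)_++2(2+\alpha)_++(3r-(1-3r)\alpha)_+$. This exceeds its value at $u^b$ by at least $|\alpha|/2$.
- The inner walls contribute at least the average over $j$ of $\frac12(o_j-2|\alpha|)_+\ge o_j/8-|\alpha|/4$. They contribute zero at $u^b$.
- The signals exceed their value at $u^b$ by at least the average of $\gamma(r-b_jv_j)\ge\gamma r\mathbf 1[b_jv_j\le0]-\gamma o_j$.
- The outer walls and the decoy contribute nonnegative amounts, and zero at $u^b$.

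Since $\gamma\le1/16$, adding these bounds gives
$$63(L(u)-L^*)\ge\frac{|\alpha|}4+\frac1m\sum_j\Big(\frac{o_j}{16}+\gamma r\,\mathbf 1[b_jv_j\le0]\Big).$$
All four claims follow, using that $o_j>r$ for $j\notin J(u)$. ∎

### 5.3 The signals are rarely queried

**Lemma 5.** *There are random variables $Y_t\ge0$ with $\mathbb EY_t\le30m/t$ such that, for every good $u^\circ\in H_{t+1}$,*
$$\frac1m\sum_{j\in J(u^\circ)}p_{t+1}(e_j)\le C(r+m\Delta_t+Y_t).$$
*The constant $C$ is absolute.*

*Proof.* Call the ceiling and the $2m$ outer walls *guards*. For a guard $x$, let $\pi(x)$ be its mass, and let
$$I_t(x)=\sum_{i\le t}\mathbf 1[x_i=x]\,Q_i/p_i(x)$$
be its accumulated weight. Call $x$ *light* if $I_t(x)<\pi(x)t/2$. Define $Y_t=\sum_{x\text{ light}}\pi(x)p_{t+1}(x)$.

*(i) Light guards.* Fix a guard $x$ and $\rho>0$. When $p_i(x)\ge\rho$, the increment of $I_i(x)$ lies in $[0,1/\rho]$ and has conditional mean $\pi(x)$. Recall that $p_i(x)$ is nonincreasing, and that $e^{-z}\le1-0.6z$ on $[0,1]$. It follows that
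$$\exp\big(-\rho I_i(x)+0.6\rho\pi(x)i\big)\,\mathbf 1[p_i(x)\ge\rho]$$
is a supermartingale with mean at most 1. Hence
$$\mathbb P[x\text{ is light and }p_{t+1}(x)\ge\rho]\le e^{-\rho\pi(x)t/10}.$$
Integrating over $\rho$ and summing over guards gives $\mathbb EY_t\le10(2m+1)/t\le30m/t$.

*(ii) Crossing a kink costs slack.* Set $\zeta_x(u)=1-\langle u,x\rangle$ for an outer wall, and $\zeta_x(u)=\langle u,x\rangle-1$ for the ceiling. Explicitly, these are
$$\mp v_j-5r-(1+5r)\alpha\qquad\text{and}\qquad(1-3r)\alpha-3r.$$
In both cases, the loss at $x$ is $\frac17\zeta_x(u)_+$ plus an affine function of $u$.

Let $\mathcal A$ consist of the ceiling and the outer walls with $j\in J(u^\circ)$. By Lemma 4, $\zeta_x(u^\circ)\le-r$ for every $x\in\mathcal A$. Let $\mu(x)=\max_{u\in H_{t+1}}\zeta_x(u)_+$, which is at most 7.

Define an auxiliary random predictor $\mathbf u\in H_{t+1}$ as follows. For each $x\in\mathcal A$, with probability $1/(6m)$ it is a maximizer of $\zeta_x$. With the remaining probability, which is at least $1/2$, it is $u^\circ$.

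The mean of $\mathbf u$ lies in $H_{t+1}$, and $L_t$ varies by at most $\Delta_t$ on that set. Taking expectations over $\mathbf u$ only,
$$\mathbb EL_t(\mathbf u)-L_t(\mathbb E\mathbf u)\le\Delta_t.$$
By convexity, every example contributes a nonnegative amount to the left side. For $x\in\mathcal A$ and $\zeta=\zeta_x(\mathbf u)$,
$$\mathbb E\zeta_+-(\mathbb E\zeta)_+=\min\{\mathbb E\zeta_+,\mathbb E\zeta_-\}\ge\min\Big\{\frac{\mu(x)}{6m},\frac r2\Big\}=\frac{\mu(x)}{6m},$$
where the last step uses $mr\ge7/3$. Therefore
$$\sum_{x\in\mathcal A}\frac{I_t(x)}t\,\mu(x)\le42m\Delta_t.$$

This controls the guards that are not light. For light guards in $\mathcal A$, the inequality $\zeta_x(u^\circ)<0$ shows that $\mu(x)$ is at most the width of $H_{t+1}$ along $x$. Thus $\mu(x)\le14p_{t+1}(x)$. Together,
$$\sum_{x\in\mathcal A}\pi(x)\mu(x)\le84m\Delta_t+14Y_t.\tag{9}$$

*(iii) From guards to signals.* Write $\mu_0$ for the value of $\mu$ at the ceiling, and $\mu_j^\pm$ for its values at the outer walls. Every $u\in H_{t+1}$ has $\alpha\le6r+2\mu_0$, and hence
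$$|v_j|\le17r+4\mu_0+\mu_j^++\mu_j^-.$$
The right side also bounds $p_{t+1}(e_j)$. Sum over $j\in J(u^\circ)$, divide by $m$, and apply (9). ∎

### 5.4 The hidden bits

The sum of the conditional probabilities of requesting a label at $e_j$ is
$$n_j=\frac1{9m}\sum_{t\le\min(\tau,T)}p_t(e_j).$$
Write $\hat v_j$ for coordinate $j$ of $h_\tau$.

**Lemma 6.** *Let $n\ge1$ and $\gamma=1/(20\sqrt n)$, and draw $b$ uniformly. For every $j$,*
$$\mathbb P[\tau\le T,\ n_j\le n,\ b_j\hat v_j>0]\le0.54 .$$

*Proof.* Fix all bits but $b_j$. Stop the learner's transcript at time $\min(\tau,T)$, or just before the first round that would take the running sum for $n_j$ above $n$, whichever comes first. Such a round can be recognized before it begins.

The expected number of labels at $e_j$ in the stopped transcript is at most $n$. These labels are the only observations whose conditional law depends on $b_j$. By the chain rule, the Kullback–Leibler divergence between the two transcript laws is at most
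$$n\gamma\ln\frac{1+\gamma}{1-\gamma}\le3n\gamma^2.$$
By Pinsker's inequality, their total variation distance is less than $0.07$.

The events $\{\tau\le T,\,n_j\le n,\,\hat v_j>0\}$ and $\{\tau\le T,\,n_j\le n,\,\hat v_j<0\}$ are disjoint and are determined by the stopped transcript. The probability in the lemma is therefore at most $(1+0.07)/2$. ∎

*Proof of Theorem 5.1.* Take $r=\bar\Delta^{1/3}$, which is at most $1/10$ when $c$ is small. Draw $b$ uniformly. We treat early and late stopping separately.

*Stopping by time $T$.* Let $\mathcal E$ be the event that $\tau\le T$ and $h_\tau$ is good. The version spaces are nested, so on $\mathcal E$ Lemma 5 applies with $u^\circ=h_\tau$ at every $t<\tau$. Thus, on $\mathcal E$,
$$\frac1m\sum_{j\in J(h_\tau)}n_j\le X:=\frac Cm\Big(1+rT+m\sum_{t\le T}\Delta_t+\sum_{t\le T}Y_t\Big).$$
We have $r/m\le2\bar\Delta$ and $T\bar\Delta\ge\sqrt T$. Hence $\mathbb EX\le C_1T\bar\Delta$ for an absolute constant $C_1\ge1$, whatever the value of $\gamma\le1/16$.

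Set $n=100C_1T\bar\Delta$ and $\gamma=1/(20\sqrt n)$. The threshold for being good is then a constant multiple of
$$r/\sqrt{Tr^3}=\bar\Delta^{-1/6}T^{-1/2}.$$
By Lemma 4, on $\mathcal E$ the fraction of indices with $n_j\le n$ and $b_j\hat v_j>0$ is at least $0.995-X/n$. Taking expectations and using Lemma 6 gives $0.995\,\mathbb P[\mathcal E]-0.01\le0.54$. So $\mathbb P[\mathcal E]\le0.56$.

*Stopping after time $T$.* Suppose that $\tau>T$ and $h_\tau$ is good. Since $r\ge T^{-1/6}$, we have $\gamma/r\le1/(200\sqrt{Tr^5})\le1/200$. By Lemma 4,
$$|1+\alpha|\le1.01,\qquad\|\hat v\|\le r\sqrt m+\sum_jo_j\le1+\frac{\gamma}{25r}\le1.01.$$

Replace the last coordinate of $h_\tau$ by any number in $[1,2]$. The new predictor has norm at most 3, and its loss is no larger on any example in the support of $D_b$. It therefore satisfies every constraint that $h_\tau$ does, and lies in $H_t$ for all $t\le T$.

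Using the label $y=-1$ in the definition of $p_t$, we get $p_t(e_{m+1})\ge1/7$ for all $t\le T$. So a label is requested in every round $t\le T$ with $x_t=e_{m+1}$ and $U_t<1/7$.

Unconditionally, the number of such rounds is binomial with parameters $T$ and $1/63$. Since $T\ge c^{-2}$, it exceeds $T/100$ with probability at least $0.95$ when $c$ is small.

The event in the theorem thus has probability at most $0.56+0.05<2/3$ on average over $b$. The same bound holds for some fixed $b$. ∎

## 6 Other Convex Classes

Step (iv) in the proof of Theorem 3.1 used the shape of the ball. Passive learning retains its $O(1/\sqrt t)$ guarantee on every subset of the ball. For loss-weighting, additional convex constraints change the exponent.

**Theorem 6.1.** *(a) Let $\phi$ be admissible and let $H$ be any compact convex subset of the ball. The slack $At^{-1/3}$ with $A\ge C\sqrt{\ln(2/\delta)}$ is valid at level $\delta$.*

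*(b) For hinge loss, $B=6$ and every sufficiently large $T$, there is a box $H$ inside the ball with the following property. For every slack sequence and stopping rule, some distribution satisfies*
$$\mathbb P\big[L(h_\tau)-L^*\le cT^{-1/3}\ \text{ and at most }T/100\text{ labels are requested}\big]\le2/3.$$

*Proof.* (a) With the second entry of the minimum, Lemma 3 does not use Theorem 3.1, and so it holds for this $H$. Taking $r=t^{-1/3}$ gives
$$\eta_t=C\big(t^{-1/3}+\sqrt{\ln(2t/\delta)/t}\big)\le\Delta_t/4.$$
The induction in the proof of Theorem 4.1 uses only convexity of $H$, and applies unchanged.

(b) In the rescaled coordinates of section 5.2, take
$$r=T^{-1/3},\qquad\gamma=1/20,\qquad H=\{1\}\times[-r,r]^m\times[1,2].$$
Lemma 4 still holds, because $u^b\in H$. Now $p_t(e_j)\le2r/7$ for all $t$, so $n_j\le1$. Lemma 6 with $n=1$ shows that the probability of a good output by time $T$ is at most $0.54/0.9975<0.56$.

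Changing the last coordinate within $[1,2]$ changes no observed loss, so $p_t(e_{m+1})\ge1/7$ for all $t$. The binomial argument from the proof of Theorem 5.1 completes the proof. ∎

Over convex subclasses, loss-weighting therefore needs $\Omega(\epsilon^{-3})$ labels in the worst case, however the slack sequence is chosen. The slack in (a) attains this order.
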